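# The price of truthfulness for least absolute deviations regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression under the absolute loss when the training set is divided among $n$ agents, each of whom may misreport her labels to improve the fit on her own data. Dekel, Fischer and Procaccia introduced this model and gave a truthful $3$-approximation for one-parameter classes. They left open what can be achieved with two or more parameters. We answer this question for all randomized mechanisms that are truthful in expectation. Suppose that the agents' input distributions have bounded density ratios and that the problem does not split into independent blocks. Then, as the sample grows, the optimal approximation ratio converges to exactly $1+2/\sum_i\lambda_i$. Here $\lambda_i$ is the minimum, over directions in parameter space, of the ratio between the $\ell_1$ norm of agent $i$'s predictions and that of everyone else's. A weighted random dictatorship attains this value. We also prove finite-sample lower bounds for two agents and two parameters. With $m$ points, the optimal ratio can be $\Omega(m^{1/6})$ when fitting a line to inputs in $\{-1,0,1\}$, and $2^{\Omega(m)}$ for general inputs. In particular, no truthful mechanism has a guarantee that depends only on the dimension and the number of agents.

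## 1 Introduction

Regression models are often fitted to data pooled from sources that have a stake in the result. A store that reports its demand to a central forecaster cares about the forecast for that store, and it can often improve that forecast by exaggerating. Work on incentive compatible learning asks for procedures under which honest reporting is always a best response. It measures their cost by comparing their loss with that of empirical risk minimization. This cost is well understood when each source holds one point, or when the model has one parameter. Much less is known when each source holds a data set and the model has several parameters.

We determine the large-sample cost in this last setting for the absolute loss. The mechanism may randomize in any way it likes, and it need only be truthful in expectation.

### 1.1 Overview of the problem

There are $n\ge2$ agents and $p\ge2$ parameters. Agent $i$ has a public, nonzero input matrix $X_i\in\mathbb R^{m_i\times p}$ and a private label vector $Y_i\in\mathbb R^{m_i}$. With $m=\sum_im_i$, her loss and the total loss are

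$$\ell_i(\beta)=\frac1m\|Y_i-X_i\beta\|_1,\qquad L(\beta)=\sum_{i=1}^n\ell_i(\beta).$$

A *mechanism* for the design $X=(X_1,\dots,X_n)$ maps the reported labels $Y$ to a random vector $\hat\beta(Y)\in\mathbb R^p$. No money changes hands. The mechanism is *truthful* if, for all $i$, $Y$ and $Y_i'$,

$$\mathbb E\,\ell_i(\hat\beta(Y))\le\mathbb E\,\ell_i(\hat\beta(Y_i',Y_{-i})), \tag{1}$$

where $\ell_i$ is computed from $Y_i$ on both sides. It has *ratio* $\rho$ if, for all $Y$,

$$\mathbb E\,L(\hat\beta(Y))\le\rho\min_\beta L(\beta). \tag{2}$$

Let $\rho^*(X)$ be the infimum of the ratios of truthful mechanisms. Deterministic strategyproof mechanisms and lotteries over them satisfy (1), so lower bounds on $\rho^*$ apply to them too.

### 1.2 Prior results

The model is due to Dekel, Fischer and Procaccia [6]. When each agent holds a single point, they show that minimizing the absolute loss, with a suitable tie-break, is group strategyproof. When agents hold several points, they give a deterministic $3$-approximation for constant functions and for homogeneous linear functions of one variable. They also show that no deterministic mechanism does better for these classes. They obtain no such guarantee in higher dimensions, where they conjecture that deterministic strategyproof surjective mechanisms are dictatorial.

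Later progress on regression stays within one of these two special cases. With one point per agent, Chen, Podimata, Procaccia and Shah [4] construct further strategyproof estimators. In the same model, Huang et al. [10] recently determined the optimal approximation of the squared error, both for deterministic mechanisms and for lotteries over them. With several points per agent, Balkanski and Zhu [1] revisit the two one-parameter classes when advice is available.

Randomization is known to help in neighboring problems. Procaccia and Tennenholtz [16] use it for constant functions. For classification on a shared set of inputs, deterministic mechanisms can need a ratio linear in $n$, while a random dictator achieves $3$ [13]. The tight worst-case bound there is $3-2/n$ [12]. To our knowledge, it was not known whether randomization gives a bounded ratio for absolute-loss regression with two parameters.

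### 1.3 Our approach and main results

Define

$$N_i(v)=\frac1m\|X_iv\|_1,\qquad N_{-i}=\sum_{j\ne i}N_j,\qquad \lambda_i=\max\{\lambda: N_i\ge\lambda N_{-i}\}. \tag{3}$$

The number $\lambda_i$ is the weight of agent $i$ relative to the others, in the direction where that weight is smallest.

The main obstacle to a lower bound is that a randomized mechanism can simulate fines. Suppose it adds $\pm v/\delta$ to its output with a tiny probability $\delta$. This raises the expected loss of agent $i$ by about $N_i(v)$, whatever her labels are, and different directions $v$ hurt different agents. With unrestricted payments, the exact minimizer of $L$ can be implemented truthfully [6].

Section 2 shows that simulated fines are of no use. We restrict attention to labels that make every agent nearly indifferent on a triangle of parameter vectors. The mechanism then becomes a voting rule on three alternatives whose payments are *coupled*: no agent can be charged unless all agents are charged comparable amounts. We prove that such a rule ignores the intensity of preferences in any contest between two alternatives. We deduce that each agent has an influence that does not depend on direction, and that these influences sum to at least one.

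Section 3 contains the main results. A weighted random dictatorship has ratio $1+2/\sum_i\lambda_i$ (Theorem 1). For large samples from overlapping distributions, no truthful mechanism does better (Theorem 2). A separate argument gives polynomial and exponential lower bounds at finite sample sizes (Theorem 3). Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

### 1.4 Additional related work

The random dictatorship theorems of Gibbard [8] and Hylland [11] (see also [7]) concern finitely many outcomes and unrestricted preferences. Meir et al. [12] obtain their classification bound by a reduction to voting. These theorems do not apply directly here, because our losses are convex and the mechanism may use outcomes outside any finite set that we choose.

We borrow two classical devices. One is the payment inequality for single-parameter agents [14]. The other is the use of a Condorcet cycle to prove that coalitional power is subadditive [2, 15]. Simulated fines are a form of money burning [9], except that they cannot be aimed at a single agent. Regression with actual payments is studied in [3, 5].

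## 2 General framework and structural results

We first replace a sequence of finite-sample mechanisms by one limiting object. We then describe the constraints that truthfulness places on that object.

### 2.1 A large-sample framework

Fix $n$ and $p$, and consider designs $X^{(k)}$, $k=1,2,\dots$. Let $\mu_i^{(k)}$ be the measure that puts mass $1/m$ on each row of $X_i^{(k)}$. We make three assumptions.

- **(A1) Convergence.** The sample size $m$ tends to infinity. There are finite measures $\mu_i$ with finite first moments such that $\int f\,d\mu_i^{(k)}\to\int f\,d\mu_i$ for every continuous $f$ of at most linear growth.
- **(A2) Overlap.** For some finite $\Lambda\ge1$, we have $\mu_i\le\Lambda\mu_j$ for all $i,j$.
- **(A3) Irreducibility.** There is no decomposition $\mathbb R^p=E\oplus F$ into nonzero subspaces such that the common support $\mathcal X$ of the $\mu_i$ lies in $E\cup F$.

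Assumption (A1) holds almost surely if each agent samples her inputs independently from a distribution with a finite mean, and her share $m_i/m$ has a positive limit. Assumption (A3) holds if $\mathcal X$ has an interior point, either in $\mathbb R^p$ or, for a model with an intercept, in the hyperplane $\{x_1=1\}$. For fitting a line, it says that at least three distinct abscissae occur.

In the limit we write $N_i(v)=\int|x^Tv|\,d\mu_i(x)$, and we define $N_{-i}$ and $\lambda_i$ as in (3). By (A3), the set $\mathcal X$ spans $\mathbb R^p$, so each $N_i$ is a norm.

A *population loss* of agent $i$ is a function

$$\ell_i(\beta)=\int\Big[\tfrac{1+t(x)}2\,|x^T\beta-h^+(x)|+\tfrac{1-t(x)}2\,|x^T\beta-h^-(x)|\Big]d\mu_i(x), \tag{4}$$

where $h^+$ and $h^-$ are continuous with at most linear growth, and $t$ is continuous with values in $[-1,1]$. We call $N_i(\beta-b)$ the *sharp loss at* $b$. It corresponds to noiseless labels $x^Tb$.

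Probability mass may escape to infinity in the limit while still contributing to the loss, so outcomes need not be distributions. Let $\mathcal F$ be the space of continuous functions with
$$\|f\|_*=\sup_\beta\frac{|f(\beta)|}{1+\|\beta\|}<\infty.$$
An *outcome* is a positive linear functional $\mathbb E$ on $\mathcal F$ with $\mathbb E1=1$. A *limit mechanism with ratio* $\rho$ assigns an outcome to every profile of population losses so that the analogues of (1) and (2) hold.

**Lemma 1.** *Assume (A1)–(A3). If $\rho>\liminf_k\rho^*(X^{(k)})$, then there is a limit mechanism with ratio $\rho$.*

The proof is in Section A.1.

### 2.2 Structural results on truthful mechanisms

Consider three alternatives. Each agent reports a utility vector $u_i\in\mathbb R^3$. A rule returns a probability vector $q\in\mathbb R^3$ and payments $P_1,\dots,P_n\in[0,\infty)$. We call it a *voting rule with coupled payments* if it has the following properties.

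- **(V1)** Whatever the others report, reporting $u_i$ maximizes $u_i\cdot q-P_i$.
- **(V2)** At every profile, $P_i\le\Lambda P_j$ for all $i,j$.
- **(V3)** If one alternative is every agent's unique favorite, it has probability one and all payments are zero.

**Lemma 2.** *For every voting rule with coupled payments there is a function $g$ on sets of agents, with $\sum_ig(\{i\})\ge1$, that has the following property. Name the alternatives $a,b,c$ in any order. Suppose that $u_i(b)>u_i(c)$ and $u_i(a)\ne u_i(b)$ for all $i$. Then all payments are zero, $q_c=0$, and*
$$q_a=g(\{i:u_i(a)>u_i(b)\}).$$

To apply this to regression, we need segments and triangles that the inputs can delimit. Call $v\ne0$ *elementary* if $\mathcal X\cap v^\perp$ spans $v^\perp$. Call a nondegenerate triangle in $\mathbb R^p$ *admissible* if its three edge directions are elementary and $\mathcal X\cap V^\perp$ spans $V^\perp$, where $V$ is the plane spanned by these directions.

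Fix a limit mechanism with ratio $\rho$. Let $a-b$ be elementary, and let all agents other than $i$ report the sharp loss at $b$. The *influence* $\pi_i(a,b)$ is the supremum of those $\theta\in[0,1]$ for which agent $i$ has a sequence of reports whose outcomes $\mathbb E_r$ satisfy

$$\mathbb E_r\operatorname{dist}(\beta,[a,b])\to0,\qquad\mathbb E_r\beta\to b+\theta(a-b).$$

It measures how far she can pull the outcome along the segment at no extra cost. The value $\theta=0$ always qualifies, by (2), since she too can report the sharp loss at $b$.

**Lemma 3.** *In an admissible triangle, the influence of agent $i$ has the same value $\pi_i$ on all six ordered edges, and $\sum_i\pi_i\ge1$.*

**Lemma 4.** *If $v=a-b$ is elementary, then $2\pi_i(a,b)\,N_{-i}(v)\le(\rho-1)\,N_i(v)$.*

These three lemmas are proved in Sections A.2–A.4. We comment on their roles.

- Lemma 2 holds for every finite $\Lambda$, but it fails without (V2). The pivot mechanism satisfies (V1) and (V3), and it does respond to intensities.
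- An accurate mechanism would give each agent a large influence in the directions where her data are informative, and a small one elsewhere. Lemma 3 rules this out. It also rules out majority-like schemes, in which no single agent has any influence against all the others.
- Lemma 4 says that influence is expensive in a direction where the agent has little data.

## 3 Main theoretical results

We give the mechanism first, then the matching large-sample lower bound, and then the finite-sample bounds.

### 3.1 Weighted random dictatorship

Suppose that $\sum_j\lambda_j>0$. Choose agent $i$ with probability $\lambda_i/\sum_j\lambda_j$, and output a minimizer of her reported loss. When all agents have the same input distribution, $\lambda_i$ equals $m_i/(m-m_i)$. These are the weights used for classification by Meir et al. [12], and the next result is a direct adaptation of that approach.

**Theorem 1.** *The weighted random dictatorship is truthful and has ratio $1+2/\sum_i\lambda_i$.*

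The short proof is in Section B.1.

### 3.2 The optimal ratio

The mechanism just described discards the labels of all agents but one. Our main theorem, proved in Section B.2, shows that it cannot be improved.

**Theorem 2.** *Let $n\ge2$ and $p\ge2$, and assume (A1)–(A3). Then*

$$\lim_{k\to\infty}\rho^*(X^{(k)})=1+\frac2{\sum_{i=1}^n\lambda_i},\qquad\text{where}\quad\lambda_i=\min_{v\ne0}\frac{\int|x^Tv|\,d\mu_i}{\sum_{j\ne i}\int|x^Tv|\,d\mu_j}.$$

The formula holds for each collection of input distributions separately. The upper bound comes from a lottery over deterministic strategyproof mechanisms, while the lower bound covers everything that satisfies (1).

The lower bound is stable in two respects, both verified in Section A.1. It persists if (1) and (2) hold only up to additive errors that vanish as $k\to\infty$. It also persists if $|t|$ is replaced by any continuous loss $\phi\ge0$ with $\phi(t)/|t|\to1$ as $|t|\to\infty$. Examples are the Huber and $\epsilon$-insensitive losses.

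### 3.3 Finite-sample lower bounds

Theorem 2 gives no rate. The next result, proved in Section B.3, bounds the number of points needed to force a given ratio.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every integer $\Lambda\ge1$, there are designs with $n=p=2$ and $\rho^*(X)\ge\Lambda/4$ of each of the following kinds:*

1. *the inputs are $(1,t)$ with $t\in\{-1,0,1\}$, and $m\le c_0\Lambda^6$;*
2. *the inputs are integer vectors, and $m\le c_0\log(2\Lambda)$.*

Polynomial growth is the correct behavior in the first setting. If some agent holds two distinct inputs, then her $\lambda_i$ is at least $1/(2m)$, and Theorem 1 gives $\rho^*\le1+4m$. With one parameter, by contrast, the ratio $3$ is attainable at every sample size [6].

## 4 Examples

**Identical input distributions.** Let $\mu_i=\alpha_i\nu$ with $\sum_i\alpha_i=1$, where $\nu$ satisfies (A3). Then $\lambda_i=\alpha_i/(1-\alpha_i)$. With equal shares, the limiting ratio is $3-2/n$ in every dimension $p\ge2$.

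**Bounded covariate shift.** Let $\mu_i=\alpha_i\nu_i$ for probability measures $\nu_i$. Suppose that the pooled distribution satisfies $\sum_j\mu_j\le B\nu_i$ for every $i$. Then $\lambda_i\ge\alpha_i/B$, so the limiting ratio is at most $1+2B$.

**Two specialists.** Fit a line with inputs at $t=-1,0,1$. Give agent 1 masses proportional to $(1,2,\Lambda)$, and give agent 2 masses proportional to $(\Lambda,2,1)$, with the same constant. Then $\lambda_1=\lambda_2=2/(\Lambda+1)$, and the limiting ratio is $(\Lambda+3)/2$. So the linear dependence on the shift in the previous example is necessary.

**The role of the assumptions.** In the last example, delete the light masses, so that each agent has one abscissa. The line through their two medians is then truthful and exactly optimal. Thus (A2) cannot be dropped, and a little overlap is far more costly than none. Nor can (A3) be dropped. If all inputs lie on the coordinate axes, applying Theorem 1 to each coordinate gives ratio $3$, however small the $\lambda_i$ are.

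## 5 Discussion and conclusion

We have determined the optimal large-sample ratio of truthful absolute-loss regression for overlapping, irreducible input distributions. The ratio is governed by each agent's weakest direction. Hence no truthful mechanism can improve its worst-case guarantee by combining the complementary strengths of different agents.

Several questions remain. We identify the optimal ratio, but we do not describe all truthful mechanisms, and we do not prove the dictatorship conjecture of [6] itself. The exponent $1/6$ in Theorem 3 is unlikely to be sharp. It would also be useful to understand input distributions whose supports overlap only in part.

## Appendix A: Auxiliary results

Fix a free ultrafilter on the positive integers, and write $\operatorname{Lim}$ for the limit of a bounded sequence along it. This operation is linear and monotone, and it agrees with the ordinary limit when that exists. For finitely many sequences, it is the ordinary limit along a common subsequence.

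We will use one elementary fact repeatedly. Let $K$ be compact. Let $D\in\mathcal F$ be nonnegative, vanish exactly on $K$, and be bounded below by a norm minus a constant. For each $\epsilon>0$ there is then a constant $C_\epsilon$ with $\operatorname{dist}(\beta,K)\le\epsilon+C_\epsilon D(\beta)$. Hence, for any outcomes $\mathbb E_r$,

$$\mathbb E_rD\to0\quad\Longrightarrow\quad\liminf_r\mathbb E_rf\ge0\ \text{ for every Lipschitz }f\text{ that is nonnegative on }K. \tag{5}$$

### A.1 Proof of Lemma 1

Pass to a subsequence on which there are truthful mechanisms with ratio $\rho$.

We first approximate a population loss $\ell_i$. Label each row $x$ of $X_i^{(k)}$ independently, by $h^\pm(x)$ with probability $(1\pm t(x))/2$. Call the resulting loss $\ell_i^{(k)}$. For fixed $\beta$, its mean tends to $\ell_i(\beta)$ by (A1). Its variance is $O\big(m^{-2}\sum_x(1+\|x\|)^2\big)$. This tends to zero, because (A1) implies $\sum_x\|x\|=O(m)$ and $\max_x\|x\|=o(m)$.

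Let $N_i^{(k)}$ be the seminorm (3) of the $k$th design. It converges to $N_i$ uniformly on the unit sphere. The functions $\ell_i^{(k)}$ are uniformly Lipschitz, and the differences $\ell_i^{(k)}-N_i^{(k)}$ are uniformly bounded. Therefore $\|\ell_i^{(k)}-\ell_i\|_*\to0$ in probability. For each population loss we may thus fix deterministic labelings with $\|\ell_i^{(k)}-\ell_i\|_*\to0$.

Given a profile of population losses, let $\hat\beta_k$ be the output of the $k$th mechanism on these labelings, and let $L^{(k)}$ be the total loss. By (2),

$$\mathbb E\sum_iN_i^{(k)}(\hat\beta_k)\le\mathbb EL^{(k)}(\hat\beta_k)+L^{(k)}(0)\le(\rho+1)L^{(k)}(0).$$

So $\mathbb E\|\hat\beta_k\|$ is bounded for large $k$. Assign to the profile the outcome $f\mapsto\operatorname{Lim}_k\mathbb Ef(\hat\beta_k)$. Replacing $\ell_i^{(k)}$ by $\ell_i$ changes an expectation by at most $\|\ell_i^{(k)}-\ell_i\|_*(1+\mathbb E\|\hat\beta_k\|)$, which tends to zero. Hence (1) passes to the limit. So does the inequality $\mathbb EL^{(k)}(\hat\beta_k)\le\rho L^{(k)}(\beta)$ for each fixed $\beta$, which gives (2). ∎

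Vanishing additive errors in (1) and (2) do not affect this argument. For a loss $\phi$ as in Section 3.2, multiply the labels in the $k$th design by $k$, and divide outputs and losses by $k$. Since $\sup_t\big|\phi(kt)/k-|t|\big|/(1+|t|)\to0$, the rescaled losses have the same limits in $\|\cdot\|_*$. The argument again produces a limit mechanism.

### A.2 Proof of Lemma 2

**Step 1: reduction to one parameter per agent.** Fix numbers $u_i(b)>u_i(c)$, and vary only the *stakes* $s_i=u_i(a)-u_i(b)$. Put

$$\xi(s)=q_a,\qquad T_i(s)=P_i+(u_i(b)-u_i(c))\,q_c,\qquad T=\max_iT_i.$$

Up to a constant, the utility of agent $i$ is $s_i\xi-T_i$. By (V2), there is a $\Gamma\ge1$, independent of $s$, such that $T\le\Gamma T_i$ for all $i$. By (V3), $T=0$ when the stakes are all positive or all negative.

Suppose that one stake $s_i$ is raised from $\sigma$ to $\sigma'$. The two instances of (V1) give

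$$\sigma\,\Delta\xi\le\Delta T_i\le\sigma'\,\Delta\xi. \tag{6}$$

In particular, $\xi$ is nondecreasing in each stake. Now let $s\le s'$ coordinatewise, and suppose that each coordinate that changes ends at a value at most $\sigma$, where $\sigma>0$. Changing one coordinate at a time yields

$$T(s')\le\Gamma^n\big[T(s)+\sigma(\xi(s')-\xi(s))\big]. \tag{7}$$

**Step 2: only the signs of the stakes matter.** Let $A$ be a nonempty proper set of agents. Write $\langle\sigma,\theta\rangle$ for the vector equal to $\sigma$ on $A$ and to $\theta$ elsewhere. Fix $S>0$, and let $\sigma\downarrow0$.

Starting from $\langle-1,-S\rangle$, inequality (7) gives $T\langle\sigma,-S\rangle\le\Gamma^n\sigma$. Apply (7) again from $\langle\sigma',-S\rangle$ to $\langle\sigma,-S\rangle$, and let $\sigma'\downarrow0$. Since $\xi$ is monotone, we obtain

$$T\langle\sigma,-S\rangle\le\Gamma^n\sigma\big(\xi\langle\sigma,-S\rangle-\xi\langle0^+,-S\rangle\big)=o(\sigma).$$

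Next raise the stakes outside $A$ from $-S$ to $-\sigma$, one at a time. For the agent $j$ who moves, (6) gives $\Delta T_j\le-\sigma\Delta\xi$. So $T_j$ does not increase, and $\sigma\Delta\xi$ is at most the previous value of $T_j$. By induction, $T$ remains $o(\sigma)$ and each $\Delta\xi$ is $o(1)$. Therefore

$$\xi\langle\sigma,-\sigma\rangle-\xi\langle\sigma,-S\rangle\to0.$$

The properties in Step 1 are preserved when $(s,\xi)$ is replaced by $(-s,1-\xi)$. Applying the same argument to $A^c$ gives

$$\xi\langle S,-\sigma\rangle-\xi\langle\sigma,-\sigma\rangle\to0.$$

Let $s$ be positive on $A$ and negative elsewhere, with $\sigma\le|s_i|\le S$ for all $i$. Monotonicity places $\xi(s)$ between $\xi\langle\sigma,-S\rangle$ and $\xi\langle S,-\sigma\rangle$, and the difference of these two values tends to zero. As $S$ is arbitrary, $\xi$ is constant on this open orthant.

By (6), $T_i$ then does not depend on $s_i$ within the orthant. Hence $T(s)\le\Gamma^nT\langle\sigma,-S\rangle\to0$. So all payments and $q_c$ vanish. When $A$ is empty or contains every agent, these conclusions follow from (V3).

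The value of $q_a$ also does not depend on the numbers $u_i(b)>u_i(c)$. Indeed, take two such profiles with the same set $A$ that differ in one agent's report. Both outcomes are lotteries over $a$ and $b$ without payments, and both of her utility vectors rank $a$ and $b$ in the same way. By (V1), the two lotteries coincide. We may therefore write $q_a=g_{ab}(A)$. Profiles in which everyone ranks $c$ last show that

$$g_{ab}(A)+g_{ba}(A^c)=1. \tag{8}$$

**Step 3: a Condorcet cycle.** Partition the agents into sets $A,B,C$, some of which may be empty. In the coordinates $(a,b,c)$, give their members the vectors

$$(\delta,0,-1),\qquad(-1,\delta,0),\qquad(0,-1,\delta),$$

respectively, where $\delta>0$. Let $q$ be the resulting lottery.

Switch the members of $A$ to $(-\delta,\delta,0)$, one at a time. Adding the two instances of (V1) for a switch gives $(-2\delta,\delta,1)\cdot\Delta q\ge0$. So the probability of $c$ falls by at most $3\delta$ at each switch. In the final profile everyone prefers $c$ to $a$, and exactly the members of $C$ prefer $c$ to $b$. By Step 2 and (8), the probability of $c$ is then $1-g_{bc}(A\cup B)=g_{cb}(C)$. Hence $q_c\le g_{cb}(C)+3n\delta$.

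The construction is cyclically symmetric, so $q_a$ and $q_b$ obey the analogous bounds. Summing the three bounds and letting $\delta\to0$ gives

$$g_{ac}(A)+g_{ba}(B)+g_{cb}(C)\ge1. \tag{9}$$

With $C$ empty, (8) and (9) give $g_{ac}\ge g_{ab}$. Exchanging the names $b$ and $c$ gives equality. Using this and (8),
$$g_{ab}(A)=1-g_{ba}(A^c)=1-g_{bc}(A^c)=g_{cb}(A).$$
Thus all six functions equal a single function $g$.

Now (9) reads $g(A)+g(B)\ge1-g(C)=g(A\cup B)$. The set of all agents has value $1$, so $\sum_ig(\{i\})\ge1$. ∎

### A.3 Proof of Lemma 3

**Step 1: losses that are nearly flat on the triangle.** Let $K$ be the triangle, with vertices $a,b,c$. Let $z=(z_a,z_b,z_c)$ be affine functions on $\mathbb R^p$ that sum to one and restrict to barycentric coordinates on $K$. Put

$$I_x=\{x^T\beta:\beta\in K\}=[h^-(x),h^+(x)],\qquad D_i(\beta)=\int\operatorname{dist}(x^T\beta,I_x)\,d\mu_i(x).$$

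By (A2), $D_i\le\Lambda D_j$. Also, $D_i$ is at least $N_i$ minus a constant.

The function $D_i$ vanishes exactly on $K$. Indeed, if $D_i(\beta)=0$, then by continuity $x^T\beta\in I_x$ for all $x\in\mathcal X$. The inputs in $V^\perp$ force $\beta$ into the plane of $K$. For each edge, some input is orthogonal to that edge but not to $V$. This input forces the coordinate of the opposite vertex into $[0,1]$.

With these functions $h^\pm$, the loss (4) equals

$$D_i(\beta)-\int t(x)\operatorname{clip}_x(\beta)\,d\mu_i(x)$$

up to a constant, where $\operatorname{clip}_x(\beta)$ is the point of $I_x$ nearest to $x^T\beta$. Given $u\in\mathbb R^3$, let $\gamma$ be the gradient of $u\cdot z(\beta)$. For small $\tau>0$, choose

$$t(x)=\tau\,\frac{\gamma^TG_i^{-1}x}{1+\|x\|},\qquad G_i=\int\frac{xx^T}{1+\|x\|}\,d\mu_i(x).$$

Then $\sup|t|=O(\tau)$ and $\int t(x)\,x\,d\mu_i=\tau\gamma$. Moreover, $|x^T\beta-\operatorname{clip}_x(\beta)|=\operatorname{dist}(x^T\beta,I_x)$. After an additive constant is dropped, the resulting population loss $\ell_i^{u,\tau}$ therefore satisfies

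$$\big|\ell_i^{u,\tau}-(D_i-\tau\,u\cdot z)\big|\le O(\tau)\,D_i. \tag{10}$$

The implied constant depends on $u$, but not on $\tau$ or $\beta$.

**Step 2: the induced voting rule.** Consider profiles in which each agent reports either $\ell_i^{u_i,\tau}$ or the sharp loss at one common vertex. We claim that $\mathbb ED_i=O(\tau)$ for all $i$.

If all reports are sharp, this follows from (2), because $D_i$ is at most the sharp loss. Suppose that the claim holds at a profile with outcome $\mathbb E'$, and let agent $i$ switch from the sharp loss to $\ell_i^{u_i,\tau}$. Truthfulness, (10), and the bound $|u_i\cdot z|=O(1+D_i)$ give

$$(1-O(\tau))\,\mathbb ED_i\le(1+O(\tau))\,\mathbb E'D_i+O(\tau).$$

Since $D_j\le\Lambda D_i$, the claim follows by induction.

Taking $\tau=1/r$, we may now define

$$q=\operatorname{Lim}_r\mathbb Ez,\qquad P_i=\operatorname{Lim}_r\ \mathbb ED_i/\tau.$$

By (5), $q$ is a probability vector. Property (V2) is immediate. Dividing (1) by $\tau$ and using (10) gives (V1) for every agent who has a utility vector. This also covers her deviation to the sharp report.

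For (V3), start with everyone sharp at the common favorite, and switch the agents one at a time. Before her switch, an agent receives her favorite vertex for free. By (V1) she still does afterwards, and (V2) then makes all payments zero.

So Lemma 2 supplies a function $g$. The vertices can be named in any order, so it remains to prove that $\pi_i(a,b)=g(\{i\})$.

**Step 3: playing against sharp reports.** Let agent $i$ report the vector $(\sigma,0,-1)$, where $\sigma>0$, and let the others be sharp at $b$. Write $\xi(\sigma)=q_a$ and $T_j=P_j+q_c$. The numbers $T_j$ are within a factor $\Lambda$ of one another.

Agent $i$ can obtain $b$ for free, so $T_i\le\sigma$. Inequality (6) applies to her stake and improves this to $T_i\le\sigma(\xi(\sigma)-\xi(0^+))$. So every $T_j$ is $o(\sigma)$ as $\sigma\downarrow0$.

Switch the other agents, one at a time, to $(-\sigma,0,-1)$. Use primes for the values after the switch of agent $j$, and suppose that $T_j=o(\sigma)$ before it. Truthfulness for her new type gives

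$$T_j'+\sigma\xi'\le T_j+\sigma\xi. \tag{11}$$

On $K$ we have $|N_j(\beta-b)-z_aN_j(a-b)|\le z_cN_j(c-b)$. By (5), truthfulness for her sharp type therefore gives

$$\xi\le\xi'+O(T_j+T_j'). \tag{12}$$

From (11) we get $T_j'=O(\sigma)$ and $\xi'\le\xi+o(1)$. Then (12) gives $\xi'=\xi+o(1)$, and (11) in turn gives $T_j'=o(\sigma)$. So the induction continues. After the last switch, $q_a=g(\{i\})$ by Lemma 2. Thus

$$\xi(0^+)=g(\{i\}).$$

Return to the profile in which the others are sharp. As $\sigma\to0$, we have $q_c\to0$ and $q_a\to g(\{i\})$. For each $\sigma$, choose $\tau$ so that $\mathbb ED_i\le\sigma$ and $\|\mathbb Ez-q\|\le\sigma$. On $K$, the point $\beta$ lies within $z_c\|c-b\|$ of $b+z_a(a-b)$. By (5), these reports show that $\pi_i(a,b)\ge g(\{i\})$.

Conversely, $\ell_i^{(\sigma,0,-1),\tau}$ is Lipschitz and equals $-\tau\sigma z_a$ on $[a,b]$. An agent with this loss may deviate to the reports that define her influence. So her truthful loss is at most $-\tau\sigma\pi_i(a,b)$. Dividing by $\tau$ and taking the limit gives $T_i-\sigma\xi(\sigma)\le-\sigma\pi_i(a,b)$. Hence $\pi_i(a,b)\le\xi(0^+)=g(\{i\})$. ∎

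### A.4 Proof of Lemma 4

Define

$$D(\beta)=\frac{N_i(\beta-a)+N_i(\beta-b)-N_i(v)}2,\qquad\zeta(\beta)=\frac12+\frac{N_i(\beta-b)-N_i(\beta-a)}{2N_i(v)}.$$

Then $D\ge0$ and $0\le\zeta\le1$. On $[a,b]$ we have $\beta=b+\zeta(\beta)v$. Also, $D(\beta)=0$ exactly when $x^T\beta$ lies between $x^Ta$ and $x^Tb$ for all $x\in\mathcal X$. Since $v$ is elementary, this means that $\beta\in[a,b]$.

Let the other agents be sharp at $b$. For $0<s<1$, give agent $i$ the population loss

$$\ell_i=\tfrac{1+s}2N_i(\cdot-a)+\tfrac{1-s}2N_i(\cdot-b)=N_i(v)\big(\tfrac{1+s}2-s\zeta\big)+D.$$

Write $\pi=\pi_i(a,b)$. She may deviate to the reports that define $\pi$, so $\mathbb E\ell_i\le N_i(v)(\frac{1+s}2-s\pi)$. Equivalently,

$$0\le\mathbb ED\le sN_i(v)\,(\mathbb E\zeta-\pi).$$

Hence $\mathbb E\zeta\ge\pi$, and $\mathbb ED\to0$ as $s\to0$. By (5), the other agents together lose at least $\pi N_{-i}(v)-o(1)$. Agent $i$ loses at least $\frac{1-s}2N_i(v)$. On the other hand, $L(b)=\frac{1+s}2N_i(v)$. Letting $s\to0$ in (2) gives

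$$\tfrac12N_i(v)+\pi N_{-i}(v)\le\tfrac\rho2N_i(v).$$

This is the claim. ∎

### A.5 Elementary directions

Call two elementary directions *adjacent* if they are edge directions of an admissible triangle. We identify nonzero multiples of a direction.

**Lemma 5.** *Assume (A3).*

1. *Admissible triangles exist, and any two elementary directions are joined by a chain of adjacent ones.*
2. *If $\theta N_{-i}(v)\le\theta'N_i(v)$ holds for all elementary $v$, then it holds for all $v$.*

*Proof.* For part 1, take a basis $x_1,\dots,x_p$ contained in $\mathcal X$. The vectors $v_1,\dots,v_p$ of its dual basis are elementary, and every elementary direction arises from some basis in this way.

Join two indices $r\ne s$ if some $x\in\mathcal X$ has $x^Tv_r\ne0$ and $x^Tv_s\ne0$. In that case $(x^Tv_s)v_r-(x^Tv_r)v_s$ is a third elementary direction in $V=\operatorname{span}(v_r,v_s)$, since it is orthogonal to $x$ and to the remaining $p-2$ basis vectors. Those basis vectors span $V^\perp$. So a triangle with these three edge directions is admissible, and $v_r$ is adjacent to $v_s$.

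The resulting graph on the indices is connected. Otherwise, splitting the basis along a cut without edges would contradict (A3). Two bases that differ in one element share a dual direction, and any two bases in $\mathcal X$ are linked by single exchanges. This proves part 1.

For part 2, fix $v$ and a finite spanning set $F\subseteq\mathcal X$. Consider the vectors $v'$ such that, for each $x\in F$, the number $x^Tv'$ is zero or has the sign of $x^Tv$. They form a pointed polyhedral cone that contains $v$. Each extreme ray of this cone is orthogonal to $p-1$ independent elements of $F$, so it is elementary. By Carathéodory's theorem, $v=\sum_{r=1}^pv_r$, where each $v_r$ is elementary or zero and

$$|x^Tv|=\sum_r|x^Tv_r|\qquad\text{for all }x\in F.$$

Let $F$ increase to a dense subset of $\mathcal X$. The identity keeps the $v_r$ bounded, so they converge along a subsequence. The limits satisfy the assumed inequality, and they satisfy the identity on all of $\mathcal X$. Thus $N_j(v)=\sum_rN_j(v_r)$ for every $j$. Summing the inequality over $r$ proves part 2. ∎

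## Appendix B: Proof of main theorems

### B.1 Proof of Theorem 1

An agent's report matters only when she is chosen, and in that case honesty minimizes her loss. So the mechanism is truthful.

Let $\beta_i$ minimize $\ell_i$, and let $\beta^*$ minimize $L$. By the triangle inequality, $N_i(\beta_i-\beta^*)\le\ell_i(\beta_i)+\ell_i(\beta^*)\le2\ell_i(\beta^*)$. If $\lambda_i>0$, it follows that

$$L(\beta_i)\le L(\beta^*)+N_{-i}(\beta_i-\beta^*)\le L(\beta^*)+\frac{2\ell_i(\beta^*)}{\lambda_i}.$$

Averaging with weights $\lambda_i/\sum_j\lambda_j$ gives the stated ratio. ∎

### B.2 Proof of Theorem 2

The seminorms $N_i^{(k)}$ converge to the norms $N_i$ uniformly on the unit sphere. So the numbers $\lambda_i$ of the designs converge to their population values, and Theorem 1 gives the upper bound.

For the lower bound, let $\rho>\liminf_k\rho^*(X^{(k)})$, and take the limit mechanism of Lemma 1. Choose an admissible triangle, and let $\pi_1,\dots,\pi_n$ be the influences on it. By Lemma 3, $\sum_i\pi_i\ge1$.

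Translates and nonzero multiples of an admissible triangle are admissible. So if $v$ is adjacent to $v'$, every segment parallel to $v$ is an edge of an admissible triangle that has another edge parallel to $v'$. By Lemma 3 and part 1 of Lemma 5, every elementary direction is therefore parallel to a segment on which the influences are $\pi_1,\dots,\pi_n$.

Lemma 4 now gives $2\pi_iN_{-i}(v)\le(\rho-1)N_i(v)$ for all elementary $v$. Part 2 of Lemma 5 extends this to all $v$. Hence $2\pi_i\le(\rho-1)\lambda_i$. Summing over $i$ yields $\rho\ge1+2/\sum_i\lambda_i$. ∎

### B.3 Proof of Theorem 3

Let $\kappa\ge4$ be an integer constant, to be chosen at the end. Set

$$R=\kappa\Lambda,\qquad s=R^2,\qquad M=2R^5.$$

In this proof, implied constants depend on neither $\kappa$ nor $\Lambda$.

**The design.** Describe a line $\psi$ by the coordinates $z_a=\psi(-1)$, $z_b=\psi(1)$ and $z_c=1-2\psi(0)$, which sum to one. Write $\mathbf 1_e$ for the unit vector of coordinate $e\in\{a,b,c\}$. Let $M_{1b}=M_{2a}=\Lambda M$, and let all other $M_{ie}$ equal $M$. Agent $i$ has $2M_{ia}$ points at $-1$, $2M_{ib}$ points at $1$, and $4M_{ic}$ points at $0$. Thus $m=(4\Lambda+12)M\le32\kappa^5\Lambda^6$.

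A *type* of agent $i$ is a vector $u\in\mathbb Z^3$ with $|u_e|\le M_{ie}$. It assigns labels as follows.

- At $-1$, exactly $M_{ia}+u_a$ points have label $1$, and the rest have label $0$.
- At $1$, exactly $M_{ib}+u_b$ points have label $1$, and the rest have label $0$.
- At $0$, exactly $2(M_{ic}+u_c)$ points have label $0$, and the rest have label $1/2$.

After multiplication by $m/2$, her loss is

$$\sum_e\Big[\tfrac{M_{ie}+u_e}2|z_e-1|+\tfrac{M_{ie}-u_e}2|z_e|\Big]. \tag{13}$$

The type whose labels all lie on the line $z=\mathbf 1_e$ is *sharp at* $e$.

Fix a truthful mechanism with finite ratio $\rho$. At a given profile, let $q_e$ be the expectation of $z_e$ clipped to $[0,1]$. Put

$$d_e=\mathbb E\operatorname{dist}(z_e,[0,1]),\qquad d=\sum_ed_e,\qquad P_i=\sum_eM_{ie}d_e.$$

Minimizing the expectation of (13) is the same as maximizing the utility $u\cdot q-P_i$. Moreover,

$$\Big|\sum_eq_e-1\Big|\le d,\qquad Md\le P_i\le\Lambda Md. \tag{14}$$

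Call $u$ *moderate* if $\|u\|_\infty\le M/2$. If $u$ is moderate and $u_e$ is its largest entry, then (14) gives

$$u\cdot q-P_i\le u_e-\tfrac12P_i-\sum_f(u_e-u_f)q_f. \tag{15}$$

Say that a type *favors* $e$ if it is sharp at $e$, or if it is moderate and $u_e$ is its unique largest entry. If both reports favor $e$, then $q=\mathbf 1_e$ and $d=0$. For two sharp reports this follows from (2). It survives each switch from a sharp report to a moderate one, by truthfulness and (15).

So an agent whose opponent favors $e$ can obtain $\mathbf 1_e$ at no cost. Suppose that agent 2 favors $e$, and that agent 1 reports a moderate $u$ with $\max_fu_f-u_e\le3s$. Then (15) and (14) give

$$P_1\le6s,\qquad P_2\le6R^3,\qquad d\le3/R^3. \tag{16}$$

For a report $w$ of agent 2, let $\Phi_w(u)=u\cdot q(u,w)-P_1(u,w)$ be the utility of agent 1. Her truthfulness gives

$$(u'-u)\cdot q(u,w)\le\Phi_w(u')-\Phi_w(u)\le(u'-u)\cdot q(u',w). \tag{17}$$

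For $e\ne f$, define the type $w^{ef}=R^4(\mathbf 1_e-R\,\mathbf 1_f)$, which is moderate and favors $e$. Write $\Phi^{ef}$ for the corresponding function $\Phi_w$. Write $\Phi^{e*}$ for this function when agent 2 is sharp at $e$.

**Step 1: only the favorite of agent 2 matters.** Let $\|u\|_\infty\le R^3$ and $\max_hu_h-u_e\le3s$. We claim that, for every $w'$ that favors $e$,

$$\Phi^{ef}(u)\le\Phi_{w'}(u)+O(R). \tag{18}$$

Put $\omega=\mathbf 1_e-R\,\mathbf 1_f$, and let $u^j=u+j\omega$ for $0\le j\le J=3s+1$. These types are moderate, and (16) applies to each of them. Since $u^J$ favors $e$, we have $\Phi^{ef}(u^J)=\Phi_{w'}(u^J)$.

Agent 2 with type $w^{ef}=R^4\omega$ does not gain by reporting $w'$. With (16), this gives
$$\omega\cdot q(u^j,w^{ef})\ge\omega\cdot q(u^j,w')-6/R.$$
Using (17) and $|\omega\cdot q|\le R$, we obtain

$$\begin{aligned}\Phi^{ef}(u^J)-\Phi^{ef}(u)&\ge\sum_{j=0}^{J-1}\omega\cdot q(u^j,w^{ef})\\&\ge\sum_{j=1}^{J}\omega\cdot q(u^j,w')-O(R)\\&\ge\Phi_{w'}(u^J)-\Phi_{w'}(u)-O(R).\end{aligned}$$

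This proves (18).

**Step 2: the utility of agent 1 is almost linear.** Write $\approx$ for equality up to $O(R)$, and put

$$\Delta^{ef}(u)=\Phi^{ef}(u+s\mathbf 1_a)-\Phi^{ef}(u).$$

We use this at the four points $(1,0,0)$, $(s+1,0,0)$, $(s+1,s,0)$ and $(s+1,s,s)$. All types of agent 1 in this step favor $a$ and have entries in $[0,3s]$.

By (18), $\Delta^{bc}\approx\Delta^{ba}$ and $\Delta^{ca}\approx\Delta^{cb}$. Fix the report of agent 1, and apply truthfulness of agent 2 between $w^{ba}$ and $w^{ca}$ in both directions. With (16), this shows that the two values of $q_a$ differ by $O(1/R)$. By (17), applied to unit steps, $\Delta^{ef}(u)$ is within $1$ of $\sum_{j<s}q_a(u+j\mathbf 1_a,w^{ef})$. Hence $\Delta^{ba}\approx\Delta^{ca}$. So $\Delta^{bc}\approx\Delta^{cb}$ at each of the four points.

Because agent 1 favors $a$, agent 2 can secure utility zero with either of the types $w^{bc}$ and $w^{cb}$. Therefore

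$$q_c(u,w^{bc})\le1/R,\qquad q_b(u,w^{cb})\le1/R. \tag{19}$$

By (17) and (19), changing $u_b$ by $s$ changes $\Phi^{cb}$ by $O(R)$, and changing $u_c$ by $s$ changes $\Phi^{bc}$ by $O(R)$. By (14), (16) and (17), adding $s$ to every coordinate increases $\Phi^{bc}$ by $s+O(1)$. Thus

$$\begin{aligned}\Delta^{bc}(s+1,0,0)&\approx\Delta^{cb}(s+1,0,0)\approx\Delta^{cb}(s+1,s,0)\\&\approx\Delta^{bc}(s+1,s,0)\approx\Delta^{bc}(s+1,s,s)\approx\Delta^{bc}(1,0,0).\end{aligned}$$

Write the last quantity as $\pi s$, and let $\bar u=(s+1,0,0)$. Both $\Phi^{bc}(1,0,0)$ and $\Phi^{cb}(1,0,0)$ lie in $[0,1]$, so

$$\Phi^{bc}(\bar u)\approx\Phi^{cb}(\bar u)\approx\pi s. \tag{20}$$

At the profile $(\bar u,w^{bc})$, inequality (17) gives $sq_a\le\Delta^{bc}(\bar u)\le\pi s+O(R)$. Hence $P_1=(s+1)q_a-\Phi^{bc}(\bar u)=O(R)$. By (14), (16) and (19), this profile has

$$q_b\ge1-\pi-O(1/R),\qquad P_2=O(\Lambda R)=O(s/\kappa). \tag{21}$$

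**Step 3: a good ratio forces $\pi$ to be small.** Let $u^\circ=(s+1,-\Lambda s,0)$. By (17), (19) and (20), $\Phi^{cb}(u^\circ)\ge\pi s-O(s/\kappa)$. By (18), a bound of the same form holds for $\Phi^{c*}(u^\circ)$. So when agent 2 is sharp at $c$, the report $u^\circ$ produces an outcome with

$$sq_a-\Lambda sq_b-P_1\ge s\,(\pi-O(1/\kappa)).$$

Keep agent 2 sharp at $c$, and give agent 1 the type $(M,-\Lambda M,0)$. Since $M\ge s$, she can secure utility at least $M(\pi-O(1/\kappa))$ by reporting $u^\circ$. Her truthful utility is at most $Mq_a$, so the truthful outcome has $q_a\ge\pi-O(1/\kappa)$.

By (13), the expected loss of agent 2 is at least $\Lambda Mq_a$. The line $z=\mathbf 1_c$ has total loss $3M/2$. Therefore

$$\pi\le\frac{3\rho}{2\Lambda}+O(1/\kappa). \tag{22}$$

**Step 4: the agents cannot both prevail.** Let the two types be $(s+1)\mathbf 1_a$ and $(s+1)\mathbf 1_b$. Agent 2 could report $w^{bc}$. By (21) and (22), the truthful outcome therefore satisfies

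$$q_b\ge1-\frac{3\rho}{2\Lambda}-O(1/\kappa).$$

The design is unchanged if we exchange the two agents and also exchange $a$ with $b$. So the same argument gives the same lower bound for $q_a$. But $q_a+q_b\le1+d\le1+3/R^3$. Hence $3\rho/\Lambda\ge1-O(1/\kappa)$. Taking $\kappa$ to be a large enough absolute constant gives $\rho\ge\Lambda/4$. This proves part 1.

For part 2, observe that the input $jx$ with label $jy$ contributes the same loss as $j$ copies of the input $x$ with label $y$. Replace each agent's $r$ copies of an input by its multiples $1,2,4,\dots$, together with one remainder, so that the multipliers sum to $r$. Their subset sums cover all of $0,1,\dots,r$, so every loss (13) is still available. The proof above applies unchanged, and the new design has $O(\log(\kappa\Lambda))$ points. ∎

## References

[1] E. Balkanski and C. Zhu. Strategyproof learning with advice. arXiv:2411.07354, 2024.

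[2] S. Barberà and H. Sonnenschein. Preference aggregation with randomized social orderings. *Journal of Economic Theory*, 18, 1978.

[3] Y. Cai, C. Daskalakis and C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015.

[4] Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.

[5] R. Cummings, S. Ioannidis and K. Ligett. Truthful linear regression. *COLT*, 2015.

[6] O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76:759–777, 2010.

[7] B. Dutta, H. Peters and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28, 2007.

[8] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 1977.

[9] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.

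[10] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

[11] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[12] R. Meir, S. Almagor, A. Michaely and J. S. Rosenschein. Tight bounds for strategyproof classification. *AAMAS*, 2011.

[13] R. Meir, A. D. Procaccia and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186, 2012.

[14] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

[15] P. K. Pattanaik and B. Peleg. Distribution of power under stochastic social choice rules. *Econometrica*, 54, 1986.

[16] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1, 2013.
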